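\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm,geometry,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{definition}{Definition}
\def\R{\mathbb R}
\def\iPiano{i$^2$Piano}
\def\dist{\operatorname{dist}}
\def\sgn{\operatorname{sgn}}
\def\spn{\operatorname{span}}

\begin{document}

\title{A fixed relative error on the whole step rules out worst-case acceleration of inertial forward--backward methods with bounded memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The algorithms \iPiano{} and iPila of Bonettini, Ochs, Prato and Rebegoldi use inexact inertial proximal points that achieve a fraction $2/(2+\tau)$ of the optimal model decrease. We study how much parameter tuning can gain under this criterion, in the worst case over the admissible points. For every fixed $\tau>0$, heavy-ball iterations with arbitrary nonnegative parameters need order $\kappa\log(1/\epsilon)$ steps on some strongly convex quadratics, for large condition numbers $\kappa$ and small accuracies $\epsilon$. The same holds for arbitrary real combinations of the last $m$ steps and the last $m+1$ gradients, for fixed $m$, even if the coefficients are chosen with full knowledge of the problem. As $\tau\to0$, the best speed-up of the asymptotic rate over gradient descent, on quadratics with sufficiently large $\kappa$, is $\exp(\tau^{-1+o(1)})$ in the first class and $\exp(\tau^{-(m+1)+o(1)})$ in the second. The rules attaining these values use spectral information on the Hessian. The algorithm iPila belongs to neither class. For $\tau\ge1$, zero initial inertia and a fixed Armijo constant at most $1/2$, we show that its best parameter rule needs $\Theta(\tau\kappa)$ iterations in the worst case to halve the gap of a smooth strongly convex function.
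\end{abstract}

\section{Introduction}

Inertial forward--backward methods address the problem
\begin{equation*}
\min_{x\in\R^n}f(x),\qquad f=f_0+f_1,
\end{equation*}
with $f_0$ smooth and $f_1$ convex, by adding a multiple of the previous step to the argument of the proximity operator \cite{iPiano}. Their model is the heavy-ball method \cite{Polyak}, which on quadratics with condition number $\kappa$ lowers the iteration count from order $\kappa$ to order $\sqrt\kappa$. Bonettini, Ochs, Prato and Rebegoldi \cite{BOPR} allow the proximal point to be inexact, with a constant relative tolerance $\tau$. They prove that bounded sequences generated by their algorithms \iPiano{} and iPila converge under the Kurdyka--\L ojasiewicz (KL) property, however large $\tau$ is. They close by proposing the search for parameter rules that widen the advantage of iPila over traditional forward--backward methods. The later method Phila \cite{Phila} uses the same kind of criterion.

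Several limits to acceleration are known. For the exact heavy-ball method, Goujaud, Taylor and Dieuleveut \cite{GTD} exclude acceleration with constant parameters. Ma and Zhang \cite{MZ} prove a convex lower bound $\Omega(k^{-(1+\sqrt5)/2}/\log k)$ for predetermined schedules with inertia in $[0,1)$. Both results use nonquadratic functions, and neither covers adaptive rules. For a relative error $\nu<1$ on the gradient, Vasin and Gasnikov \cite{VG} show that linear-span methods need order $\kappa^\gamma$ iterations, where $\gamma=\pi/(2\pi-2\arcsin\nu)$. This exponent is below $1$ and tends to $1/2$ as $\nu\to0$. In the same error model, exact line search is analyzed in \cite{dKGT} and long steps are studied numerically in \cite{VeGl}. The closest result in spirit is that of Knyazev and Lashuk \cite{KL}, who use variable preconditioning to make conjugate gradients behave like steepest descent. There the coefficients are fixed by orthogonalization, and the dimension exceeds the number of iterations.

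The criterion of \cite{BOPR} differs from a gradient error because the permitted error is proportional to the whole step, inertia included. Our aim is to determine what this costs. We make three contributions, all concerning the worst case over the admissible points.

(i) We prove that for fixed $\tau>0$ no choice of parameters, and no fixed number $m$ of stored steps and gradients, improves the order $\kappa$ on ill-conditioned quadratics (Theorem~\ref{thm:main} and Corollary~\ref{cor:rates}). The rule may be adaptive and nonmonotone, and the dimension of the example does not depend on $\kappa$ or on the number of iterations. The main tool is a reduction: errors placed in $O(m)$ extra variables force all other variables to move along perturbed gradient lines, as if the method had no memory.

(ii) We find the size of the constant factor that can still be gained on very ill-conditioned quadratics by rules that know the Hessian (Theorem~\ref{thm:sharp}). As $\tau\to0$, its logarithm is $\tau^{-1+o(1)}$ for nonnegative heavy-ball parameters and $\tau^{-(m+1)+o(1)}$ for memory $m$.

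(iii) We prove a bound with explicit constants for \iPiano{} and iPila started without inertia. For iPila with $\tau\geq1$ and a fixed Armijo constant at most $1/2$, it has the right order in both $\tau$ and $\kappa$ (Theorem~\ref{thm:ipila}).

The lower bounds are resisting oracle arguments in the sense of \cite{NY}. They also use the observation of Gupta, Balakrishnan and Ramdas \cite{GBR} that widely separated eigenvalues make gradient paths long. The rule in (ii) combines iterative refinement with the recursive interleaving of long and short steps found in \cite{AGZ,AP,BSLS}.

Section~\ref{sec:prel} defines the classes of methods. Section~\ref{sec:abstract} proves an abstract lower bound, which Section~\ref{sec:appl} transfers to inertial methods. Section~\ref{sec:sharp} states results (ii) and (iii), whose proofs are in the Appendix.

\section{Preliminaries}\label{sec:prel}

Norms are Euclidean, $C$ denotes absolute constants, and $\sgn0=1$. For $\alpha>0$ and $\beta\geq0$, the model used in \cite{BOPR} is
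\[
h(y;x,s)=f_1(y)-f_1(x)+\Big\langle\nabla f_0(x)-\frac\beta\alpha(x-s),y-x\Big\rangle+\frac1{2\alpha}\|y-x\|^2,
\]
and a point $\tilde y$ is \emph{admissible} if $h(\tilde y;x,s)\le\frac2{2+\tau}\min_y h(y;x,s)$. From now on $\tau>0$ and $f_1=0$. With $w=-\alpha\nabla f(x)+\beta(x-s)$ we have $2\alpha h(x+d;x,s)=\|d-w\|^2-\|w\|^2$. Hence $x+d$ is admissible if and only if
\begin{equation}\label{eq:adm}
\|d-w\|\le\nu\|w\|,\qquad \nu=\sqrt{\tau/(2+\tau)}\in(0,1).
\end{equation}

\begin{definition}
A \emph{run} is a sequence $x_{k+1}=x_k+\lambda_kd_k$, where $\lambda_k>0$ and $(d_k,w_k)$ satisfies \eqref{eq:adm}. It stops if it reaches a stationary point. Write $g_k=\nabla f(x_k)$, $v_k=x_{k+1}-x_k$ and $v_{-1}=0$. The run is of \emph{heavy-ball type} if
\[
w_k=-\alpha_kg_k+\beta_kv_{k-1},\qquad\alpha_k>0,\quad\beta_k\ge0.
\]
It has \emph{memory} $m\ge1$ if
\[
w_k\in\spn\{g_{\bar k},\dots,g_k,v_{\bar k},\dots,v_{k-1}\},\qquad\bar k=\max\{k-m,0\}.
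\]
We set $\bar m=1$ for the first class and $\bar m=m+1$ for the second.
\end{definition}

The first class contains \iPiano{} and, with the Euclidean metric, Phila, when they start from $x_{-1}=x_0$. The second corresponds to a more general choice of $s$ in the model. It contains multi-step inertia and limited-memory BFGS directions with a scalar initial matrix.

An \emph{oracle} is a deterministic map which, given the past of the run and the coefficients defining $w_k$, returns a vector $d_k$ satisfying \eqref{eq:adm}. It does not know $\lambda_k$. Each of our lower bounds exhibits one oracle that works against all sequences of coefficients. It therefore covers adaptive and random rules, as well as backtracking with any number of discarded trial points.

\begin{definition}
For either class, the \emph{speed-up} $\Sigma(\tau,\kappa)$ is the supremum of the numbers $s$ with the following property. For every $f(x)=\frac12\langle x,Ax\rangle$, with $A$ symmetric and with spectrum in $[1/\kappa,1]$, and every $x_0$, some rule for choosing the coefficients and the $\lambda_k$ ensures, against every oracle, that the run stops or $\limsup_k\|x_k\|^{1/k}\le e^{-s/\kappa}$. The rule may depend on $A$.
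\end{definition}

Exact gradient descent with unit stepsize achieves $s=1$. For $\tau=0$, Polyak's parameters achieve $s=2\sqrt\kappa$.

\section{Abstract lower bound scheme}\label{sec:abstract}

Given $\zeta\in(0,1/8]$ and $\varepsilon\in(0,1]$, set
\begin{equation}\label{eq:par}
\bar n=\Big\lceil\frac{100}\zeta\log\frac1\zeta\Big\rceil,\quad N=\bar n^2-1,\quad\rho=\frac\zeta{2\bar n},\quad M=\frac{64}{\zeta\rho},\quad\mu_j=\frac{\varepsilon}{M^{j}},\quad S=\frac1{\mu_{N+1}}.
\end{equation}
Since $606\log(1/\zeta)\le\zeta^{-4}$, these numbers satisfy
\begin{equation}\label{eq:growth}
(1+\rho/2)^{N-1}\ge e^{\bar n^2\rho/8}\ge\zeta^{-6}\ge3/\rho.
\end{equation}
Let $\varphi:\R\to\R$ comply with the following assumption.
\begin{itemize}
\item[{[A]}] $\varphi$ is convex and differentiable, $0$ is its only minimizer, $\varphi(0)=0$, and $\varphi'$ is $(1/S)$-Lipschitz continuous.
\end{itemize}
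For $\bar t_0>0$ we compare with the exact gradient iteration
\begin{equation}\label{eq:comp}
\bar t_{k+1}=\bar t_k-S\varphi'(\bar t_k).
\end{equation}
This sequence is nonnegative and nonincreasing, and the map $t\mapsto t-S\varphi'(t)$ is nondecreasing. Define
\[
F(z)=\frac12\sum_{j=1}^N\mu_jy_j^2+\varphi(t),\qquad z=(y_1,\dots,y_N,t).
\]
Its gradient is $\varepsilon$-Lipschitz continuous. A \emph{selection} is a map $\Pi$ that assigns to each finite list of points, with last element $z$, a vector $p$ such that $\|p-\nabla F(z)\|\le\zeta\|\nabla F(z)\|$.

\begin{condition}[Abstract scheme]\label{cond}
The sequence $\{z_k\}$ starts at $z_0=(0,\dots,0,\bar t_0)$. There are finitely or infinitely many \emph{turning indices} $0=j_0<j_1<\cdots$ such that
\[
z_{k+1}-z_k\in\R\,p_{j_i},\qquad p_{j_i}=\Pi(z_{j_0},\dots,z_{j_i}),
\]
where $j_i$ is the last turning index not exceeding $k$.
\end{condition}

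\begin{theorem}\label{thm:abstract}
Under {\rm[A]} there is a selection $\Pi$ such that every sequence satisfying Condition~\ref{cond} obeys $\|z_k\|\ge\rho\bar t_k/8$ for all $k$.
\end{theorem}

The idea is that a long move in $t$ is made to displace every $y_j$. These coordinates must then be reduced one at a time, and each reduction enlarges the remaining ones and pushes $t$ back.

\begin{proof}
Call $z^+=z-rp$, with $p$ given by $\Pi$ and $r\in\R$ arbitrary, a \emph{move}. Each $z_k$ can be reached in at most $k$ moves. So it suffices to prove $\|z\|\ge\rho\bar t_l/8$ after any $l$ moves. Write $G=\nabla F(z)$, and let $G_{>i}=(G_{i+1},\dots,G_N,G_t)$. The selection has a default mode, in which it starts, and a cascade mode. We maintain $t\ge\bar t_l$ in the default mode.

\emph{Default mode.} If $|G_t|\le\frac\zeta2\|G\|$, take $p=(G_1,\dots,G_N,0)$, which leaves $t$ unchanged. Otherwise take
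\[
p_j=G_j+\rho\|G\|\sgn G_j\quad(j\le N),\qquad p_t=G_t.
\]
Both choices are allowed, because $\rho\sqrt{N+1}=\zeta/2$. In the second case let $t^-$ and $t^+$ be the values of $t$ before and after the move, and put $h_0=|r|\|G\|/2$. Then $|t^+-t^-|\le2h_0$. If $2h_0\le S\varphi'(t^-)$, then $t^+\ge\bar t_{l+1}$ and we stay in the default mode. If not, we start a cascade. In that case, before the move,
\[
|y_j|\le\frac{\|G\|}{\mu_N}\le\frac{2\varphi'(t^-)}{\zeta\mu_N}\le\frac{4h_0}{\zeta M}\le\rho h_0,
\]
while $2\rho h_0\le|rp_j|\le4h_0$. After the move we thus have $y_j=s_jY_j$, with $s_j=\pm1$ and $\rho h_0\le Y_j\le6h_0$.

\emph{Cascade mode.} There are stages $i=1,\dots,N-1$. Stage $i$ lasts as long as $\|G_{>i}\|\le\frac\zeta2\|G\|$ at the start of a move, and it uses the allowed direction
\[
p_j=G_j\quad(j\le i),\qquad p_j=-\rho s_js_iG_i\quad(i<j\le N),\qquad p_t=-\rho s_iG_i.
\]
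We claim that when $i-1$ stages have been completed, there is $h\ge(1+\rho/2)^{i-1}h_0$ with
\begin{equation}\label{eq:inv}
s_jy_j=Y_j+\rho(h-h_0)\quad(j\ge i),\qquad t=t^++\rho(h-h_0).
\end{equation}
This holds for $i=1$. Assume it for some $i\le N-1$. At the start of stage $i$ we then have $\rho h\le s_jy_j\le6h$ for $j\ge i$, and $|t-t^-|\le2h$. Let $u=s_iy_i$, with initial value $u_0$. Throughout the stage, $t$ and each $s_jy_j$ with $j>i$ equal their initial values plus $\rho(u_0-u)$. Therefore
\[
|y_j|\le7h+|u|\quad(j>i),\qquad S|\varphi'(t)|\le S\varphi'(t^-)+|t-t^-|\le7h+|u|,
\]
and so $\|G_{>i}\|\le2\mu_i(7h+|u|)/M$. If the stage ends, then $\frac\zeta2\mu_i|u|<\|G_{>i}\|$. This gives $|u|<\frac\rho{16}(7h+|u|)$, hence $|u|\le\rho h/2$. Thus \eqref{eq:inv} holds for $i+1$ with the value $h+u_0-u\ge(1+\rho/2)h$, which proves the claim.

If all stages are completed, \eqref{eq:growth} and \eqref{eq:inv} give $t\ge t^--2h_0+(3-\rho)h_0\ge t^-$. We can then return to the default mode with its invariant intact.

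It remains to bound $\|z\|$ during a cascade. Within a stage, $t+\rho u$ and $s_Ny_N+\rho u$ are constant. They are at least $t^--2h_0$ and $\rho h_0$, respectively, and both are at most $2\|z\|$. Since $\max\{t^--2h_0,\rho h_0\}\ge\rho t^-/4$, we obtain $\|z\|\ge\rho t^-/8\ge\rho\bar t_l/8$.
\end{proof}

\section{Applications to inertial inexact methods}\label{sec:appl}

The main result says that, on a suitable problem, no run is faster than exact gradient descent on one coordinate with a fixed stepsize.

\begin{theorem}\label{thm:main}
Fix $\tau>0$ and either the heavy-ball class or the class with memory $m$. Put $\zeta=(\nu/58)^{\bar m}$. There are numbers $S$ and $c_*$ with
\[
\zeta^{-2}\le\log S\le C\zeta^{-2}\log^3(1/\zeta),\qquad c_*\ge\zeta^3/C,
\]
and a diagonal matrix $B$ with $\|B\|=1$ and spectrum in $[1/S,1]$, all depending only on $\tau$ and the class, with the following property. Let $\varphi$ satisfy {\rm[A]}, let $\bar t_0>0$, and set
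\[
f(u,t)=\tfrac12\langle u,Bu\rangle+\varphi(t),\qquad x_0=(0,\bar t_0).
\]
Then there is an oracle for which every run of the class satisfies $\|x_k\|\ge c_*\bar t_k$ for all $k$, where $\bar t_k$ is given by \eqref{eq:comp}.
\end{theorem}

\begin{corollary}\label{cor:rates}
In the setting of Theorem~\ref{thm:main}, each bound below holds for all runs of the class, for a suitable oracle and a convex function with $1$-Lipschitz gradient, minimum $f(0)=0$ and $\|x_0\|=1$.
\begin{enumerate}[label=(\roman*)]
\item For each $\kappa\ge S$, on a quadratic with condition number $\kappa$, $\|x_k\|\ge c_*(1-S/\kappa)^k$ for all $k$.
\item For each $k\ge1$, on a quadratic depending on $k$, $f(x_k)\ge c_*^2/(16Sk)$.
\item For each integer $q\ge3$, on a semialgebraic function with KL exponent $1-1/q$, $\|x_k\|\ge c'k^{-1/(q-2)}$ for all $k\geq1$, where $c'>0$ depends only on $c_*$ and $q$.
\end{enumerate}
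\end{corollary}

\begin{proof}
For (i) take $\varphi(t)=t^2/(2\kappa)$. For (ii) choose $\kappa=2Sk$ and use $f(x)\ge\|x\|^2/(2\kappa)$. For (iii) take $\varphi(t)=|t|^q/(q(q-1)S)$ on $[-1,1]$, continued affinely as a $C^1$ function. Then $\bar t_{k+1}=\bar t_k-\bar t_k^{\,q-1}/(q-1)\ge\bar t_k/2$, so $\bar t_{k+1}^{\,2-q}-\bar t_k^{\,2-q}\le2^{q-1}$. The KL exponent follows from $f(x)\le\|\nabla f(x)\|\|x\|$ and the growth of order $q$ at the origin.
\end{proof}

The order in (iii) is that of the classical KL rate for descent methods \cite{AB}. To prove Theorem~\ref{thm:main}, we add variables to $F$ and build oracles that enforce Condition~\ref{cond}, with $\Pi$ taken from Theorem~\ref{thm:abstract}. The added variables start at zero. Superscripts denote blocks of a vector, and now $G_k=\nabla F(z_k)$.

\subsection{Errors that prevent cancellation}

Let $m\ge1$ and $\eta\in(0,1)$. Suppose that $f$ is the sum of $\frac12\|a\|^2+\frac14\|b\|^2$, with $a,b\in\R^{m+1}$, and of a function of the other variables with $1$-Lipschitz gradient. Our oracles set
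\begin{equation}\label{eq:tag}
d_i^a=w_i^a+\eta\|w_i\|n_i^a,\qquad d_i^b=w_i^b+\eta\|w_i\|n_i^b.
\end{equation}
Here $n_i^a$ is a unit vector orthogonal to all $a_l$ with $i-m<l\le i$, oriented so that $\langle n_i^a,w_i^a\rangle\ge0$. The vector $n_i^b$ is defined in the same way from the $b_l$.

\begin{lemma}\label{lem:tag}
Let $x_0,\dots,x_k$ be a run satisfying \eqref{eq:tag} for $i<k$.
\begin{enumerate}[label=(\roman*)]
\item For $i<k$ we have $\|v_i\|\le\frac2\eta\|a_{i+1}\|$ and $\|x_k-x_i\|\le(3/\eta)^{k-i+1}\|g_k\|$.
\item If $w=\alpha g_{\bar k}+\sum_{i=\bar k}^{k-1}\big(\beta_iv_i+\gamma_i(g_{i+1}-g_i)\big)$ with real coefficients, then
\[
|\alpha|\|g_{\bar k}\|+\sum_{i=\bar k}^{k-1}(|\beta_i|+|\gamma_i|)\|v_i\|\le(29/\eta)^m\|w\|.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\|d_i\|\le2\|w_i\|$, both $\langle n_i^a,v_i^a\rangle$ and $\langle n_i^b,v_i^b\rangle$ are at least $\eta\|v_i\|/2$. The first equals $\langle n_i^a,a_{i+1}\rangle$. Hence $\|v_i\|\le\frac2\eta\|a_{i+1}\|$ and $\|a_i\|\le\frac3\eta\|a_{i+1}\|$. Summing a geometric series and using $\|a_k\|\le\|g_k\|$ proves (i).

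For (ii), let $w^{[l]}$ be obtained from $w$ by deleting the summands with $i\ge l$. For $\bar k\le l<k$, the vectors $n_l^a,n_l^b$ are orthogonal to the corresponding blocks of $w^{[l]}$. Testing $w^{[l+1]}$ against them gives
\[
\max\{|\beta_l+\gamma_l|,\,|\beta_l+\gamma_l/2|\}\,\|v_l\|\le\tfrac2\eta\|w^{[l+1]}\|.
\]
So $(|\beta_l|+|\gamma_l|)\|v_l\|\le\frac{14}\eta\|w^{[l+1]}\|$. The numbers $Q_l=\|w^{[l]}\|+\sum_{i=l}^{k-1}(|\beta_i|+|\gamma_i|)\|v_i\|$ therefore satisfy $Q_l\le\frac{29}\eta Q_{l+1}$. As $Q_k=\|w\|$ and $k-\bar k\le m$, the claim follows.
\end{proof}

\subsection{Heavy-ball runs and \iPiano}

In the plane of the variable $a$ the gradient is radial, so it cannot remove the angular momentum created by \eqref{eq:tag}. This is what makes the inertia useless in the variable $z$.

\begin{proposition}\label{prop:hb}
Let $\eta=\zeta=\nu/58$, $\varepsilon=\eta^6/180$ and $f(a,b,z)=\frac12\|a\|^2+\frac14\|b\|^2+F(z)$, with $a,b\in\R^2$. There is an oracle for which every heavy-ball run satisfies Condition~\ref{cond}.
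\end{proposition}

\begin{proof}
Use \eqref{eq:tag} with $m=1$. Recall that $w_k^z=-\alpha_kG_k+\beta_kv_{k-1}^z$. For $k\geq1$ let $j$ be the last turning index before $k$. By induction, $\beta_kv_{k-1}^z=-\omega p_j$ with $\omega\ge0$. Apply the first case that holds:
\begin{enumerate}[label=(\alph*)]
\item if $\beta_k\|v_{k-1}^z\|\le\eta\|w_k\|$, make $k$ a turning index and set $d_k^z=-\alpha_kp_k$;
\item if $\alpha_k\|G_k\|\le\eta\|w_k\|$, set $d_k^z=\beta_kv_{k-1}^z$;
\item otherwise, make $k$ a turning index and set $d_k^z=-(\alpha_k+\omega)p_k$.
\end{enumerate}
The index $k=0$ falls under (a), and Condition~\ref{cond} holds by construction. For \eqref{eq:adm} it suffices to prove $\|d_k^z-w_k^z\|\le7\eta\|w_k\|$. This is clear in (b). In (a) we have $\alpha_k\|G_k\|\le2\|w_k\|$, so the error is at most $3\eta\|w_k\|$.

Consider (c). Lemma~\ref{lem:tag}(ii) gives $\beta_k\|v_{k-1}\|\le29\|w_k\|/\eta$, hence $\alpha_k\|g_k\|\le30\|w_k\|/\eta$. As (b) fails, it follows that $w_k\ne0$ and
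\begin{equation}\label{eq:ak}
\|a_k\|\le30\eta^{-2}\|G_k\|.
\end{equation}
Put $J_i=|\det(a_i,v_i^a)|=|\det(a_{i+1},v_i^a)|$ and $J_{-1}=0$. Then $|\det(a_i,w_i^a)|=\beta_iJ_{i-1}$, and \eqref{eq:tag} yields
\[
J_i=\lambda_i\big(\beta_iJ_{i-1}+\eta\|a_i\|\|w_i\|\big)\ge\lambda_i\beta_iJ_{i-1}+\tfrac\eta2\|a_i\|\|v_i^z\|.
\]
For $j<i<k$ we have $v_i^z=\lambda_i\beta_iv_{i-1}^z$. Induction on $i$ gives $J_{k-1}\ge\frac\eta2\|v_{k-1}^z\|\sum_{i=j}^{k-1}\|a_i\|$. As (a) fails,
\[
\|a_k\|\|w_k\|\ge\beta_kJ_{k-1}\ge\frac{\eta^2}2\|w_k\|\sum_{i=j}^{k-1}\|a_i\|.
\]
Together with Lemma~\ref{lem:tag}(i) and \eqref{eq:ak}, this implies
\[
\|z_k-z_j\|\le\frac2\eta\sum_{i=j+1}^k\|a_i\|\le\frac6{\eta^3}\|a_k\|\le\frac{180}{\eta^5}\|G_k\|.
\]
Thus $\|G_j-G_k\|\le\eta\|G_k\|$ and $\|p_j-G_k\|\le3\eta\|G_k\|$. Since $\alpha_k,\omega\ge0$, we conclude that
\[
\|w_k\|\ge(1-3\eta)(\alpha_k+\omega)\|G_k\|,\qquad\|d_k^z-w_k^z\|\le4\eta(\alpha_k+\omega)\|G_k\|\le7\eta\|w_k\|.\qedhere
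\]
\end{proof}

\subsection{Runs with memory $m$}

With several stored vectors we erase an old direction differently. The oracle projects the steps onto a slowly rotating subspace, which carries that direction into an additional block $c$.

\begin{proposition}\label{prop:mem}
Let $\eta=\nu/2$, $\zeta=(\nu/58)^{m+1}$, $T=m+\lceil2m/\zeta\rceil$, $\varepsilon=\zeta^2(\eta/3)^{T+m+1}$ and
\[
f(a,b,c,z)=\tfrac12\|a\|^2+\tfrac14\|b\|^2+\tfrac\varepsilon2\|c\|^2+F(z),\qquad a,b\in\R^{m+1},\quad c\in\R^{m+2}.
\]
There is an oracle for which every run with memory $m$ satisfies Condition~\ref{cond}.
\end{proposition}

\begin{proof}
A hat denotes the $(c,z)$ part of a vector, so that $\hat g_k=(\varepsilon c_k,G_k)$. Declare $k$ a turning index if $\|G_k\|\ge\zeta\|g_k\|$. This includes $k=0$. At a turning index of a run that has not stopped, $G_k$ and $p_k$ are nonzero.

Let $j\le k$ be the last turning index. If $k\le j+m$, set $E_k=\R^{m+2}\times\R p_j$. If $k>j+m$, fix once for this $j$ a unit vector $e\in\R^{m+2}$ orthogonal to $c_{j+1},\dots,c_{j+m+1}$. For $i>j$ define
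\[
\vartheta_i=\min\Big\{\frac\pi2,\ \frac\zeta m\max\{i-j-m,0\}\Big\},\qquad n_i=\Big(\cos\vartheta_i\,e,\ \sin\vartheta_i\frac{p_j}{\|p_j\|}\Big),
\]
and set $E_k=(\R^{m+2}\times\R p_j)\cap n_k^\perp$. The oracle uses \eqref{eq:tag} and takes for $\hat d_k$ the orthogonal projection of $\hat w_k$ onto $E_k$. Condition~\ref{cond} then holds, and
\begin{equation}\label{eq:purge}
v_k^z=0\quad\text{whenever }k\ge j+T.
\end{equation}

We prove \eqref{eq:adm} by induction on $k$. By Lemma~\ref{lem:tag}(i) and the choice of $\varepsilon$,
\begin{equation}\label{eq:slow}
\|\hat g_i-\hat g_l\|\le\zeta^2\|g_i\|\qquad\text{for }0\le l\le i\le k,\quad i-l\le T+m.
\end{equation}
We claim that
\begin{equation}\label{eq:close}
\dist(\hat g_{\bar k},E_k)\le5\zeta\|g_{\bar k}\|,\qquad\dist(\hat v_i,E_k)\le5\zeta\|v_i\|\quad(\bar k\le i<k).
\end{equation}

\emph{Case $k\le j+m$.} For $j-T-m\le l\le j$, \eqref{eq:slow} gives $\|G_l-G_j\|\le\zeta\|G_j\|$. Hence $\|G_l-p_j\|\le3\zeta\|G_l\|$. If $l$ is a turning index, then also $\|p_l-p_j\|\le5\zeta\|p_l\|$. The choice $l=\bar k$ proves the first part of \eqref{eq:close}. For $i\ge j$ we have $\hat v_i\in E_k$. For $\bar k\le i<j$, let $l$ be the last turning index not exceeding $i$. If $i\ge l+T$, then $v_i^z=0$ by \eqref{eq:purge}. Otherwise $j-l\le T+m$ and $v_i^z\in\R p_l$. The second part of \eqref{eq:close} follows in both situations.

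\emph{Case $k>j+m$.} Now $\bar k\geq j+1$. For $\bar k\le i<k$, the vector $\hat v_i$ lies in $\R^{m+2}\times\R p_j$ and is orthogonal to $n_i$; for $i\le j+m$ this is due to the choice of $e$. Since $\|n_i-n_k\|\le\zeta$, the second part of \eqref{eq:close} holds. Moreover $\|G_{\bar k}\|<\zeta\|g_{\bar k}\|$, because $\bar k$ is not a turning index. If $\vartheta_k=\pi/2$, then $(\varepsilon c_{\bar k},0)\in E_k$. Otherwise $k<j+T$, and by \eqref{eq:slow} the vector $(\varepsilon c_{\bar k},0)$ is within $\zeta^2\|g_{\bar k}\|$ of $(\varepsilon c_{j+1},0)\in E_k$. This proves the first part.

Finally, write $w_k$ as in Lemma~\ref{lem:tag}(ii). From \eqref{eq:close} and $\|\hat g_{i+1}-\hat g_i\|\le\varepsilon\|v_i\|$ we get
\[
\dist(\hat w_k,E_k)\le5\zeta(29/\eta)^m\|w_k\|\le\eta\|w_k\|.
\]
Hence $\|d_k-w_k\|\le\sqrt3\,\eta\|w_k\|\le\nu\|w_k\|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
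Combine Theorem~\ref{thm:abstract} with Proposition~\ref{prop:hb} or~\ref{prop:mem}. Let $u$ collect all variables except $t$, and put $c_*=\rho/8$. In both propositions $\log(1/\varepsilon)\le C\zeta^{-1}\log(1/\zeta)$. The bounds on $c_*$ and on $\log S=\bar n^2\log M+\log(1/\varepsilon)$ follow from \eqref{eq:par}.
\end{proof}

\section{Sharpness and explicit bounds}\label{sec:sharp}

\subsection{The best possible speed-up}

The constant $S$ is exponentially large in a power of $1/\tau$. The next theorem, proved in Appendix~\ref{app:sharp}, shows that this is unavoidable and that the power is the right one.

\begin{theorem}\label{thm:sharp}
There is an absolute constant $\chi_0>0$ with the following property. For either class, let $S$ and $\zeta$ be as in Theorem~\ref{thm:main}, and put $\chi=\nu^{\bar m}$. If $\kappa\ge2S$ and $\chi\le\chi_0$, then
\[
\frac1{\bar m}\exp\Big(\frac{\chi^{-2}}{\log^9(1/\chi)}\Big)\le\Sigma(\tau,\kappa)\le2S\le\exp\big(C\zeta^{-2}\log^3(1/\zeta)\big).
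\]
The upper bounds do not need $\chi\le\chi_0$. In particular, uniformly in $\kappa\ge2S$:
\begin{enumerate}[label=(\roman*)]
\item for a fixed class, $\log\Sigma=\tau^{-\bar m+o(1)}$ as $\tau\to0$;
\item for fixed $\tau>0$, $\log\log\Sigma=\Theta(m)$ as $m\to\infty$.
\end{enumerate}
\end{theorem}

In the heavy-ball class the lower estimate is attained with $\beta_k=0$, so nonnegative inertia does not change the exponent in (i). For fixed $\tau>0$ and $a>0$, the upper estimate shows that a speed-up $\kappa^a$ requires memory $m=\Omega(\log\log\kappa)$ as $\kappa\to\infty$.

\subsection{An explicit bound for iPila and \iPiano}

The algorithm iPila \cite{BOPR} updates a pair $(x_k,s_k)$ using the merit function $\Phi(x,s)=f(x)+\frac12\|x-s\|^2$. Given $\alpha_k,\gamma_k>0$, $\beta_k\ge0$ and an admissible point $x_k+d$, it sets
\[
d^s=(1+\beta_k/\alpha_k)d+\gamma_k(x_k-s_k),\qquad\Delta_k=h(x_k+d;x_k,s_k)-\gamma_k\|x_k-s_k\|^2\le0.
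\]
For a constant $\sigma\in(0,1)$, it then backtracks from $\lambda=1$ until
\begin{equation}\label{eq:armijo}
\Phi(x_k+\lambda d,s_k+\lambda d^s)\le\Phi(x_k,s_k)+\sigma\lambda\Delta_k.
\end{equation}
The next pair is $(x_k+d,x_k)$ if its merit does not exceed the right-hand side of \eqref{eq:armijo}, and $(x_k+\lambda d,s_k+\lambda d^s)$ otherwise. Since $s_k$ can depend on all earlier steps, Theorem~\ref{thm:main} does not apply. The acceptance tests nevertheless give the following bound, proved in Appendix~\ref{app:ipila}.

\begin{theorem}\label{thm:ipila}
Let $\tau>0$ and $\kappa\ge1$.
\begin{enumerate}[label=(\roman*)]
\item Let $f(y,t)=y^2/2+t^2/(2\kappa)$ and $x_0=s_0=(0,1)$. There is an oracle such that iPila, with any choice of $\alpha_k,\beta_k,\gamma_k$, satisfies
\[
f(x_k)\ge\Big(1-\frac{128\,k}{\sigma\tau\kappa}\Big)f(x_0)\qquad\text{for all }k.
\]
The same holds for \iPiano{} with $x_{-1}=x_0$, with $\sigma$ replaced by $1$.
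\item Let $f=f_0$ be $(1/\kappa)$-strongly convex with $1$-Lipschitz gradient, and let $\sigma\le1/2$ and $s_0=x_0$. With $\alpha_k=\gamma_k=1$ and $\beta_k=0$, iPila satisfies, for every oracle,
\[
f(x_k)-\min f\le\Big(1-\frac{2\sigma}{(2+\tau)\kappa}\Big)^k\big(f(x_0)-\min f\big).
\]
\end{enumerate}
\end{theorem}

For fixed $\sigma\le1/2$ and $\tau\ge1$, the best worst-case number of iterations needed to halve the gap is therefore $\Theta(\tau\kappa)$, and this order is reached without inertia.

\section{Conclusions}

Under the criterion of \cite{BOPR} with fixed $\tau>0$, parameter tuning and bounded memory improve the worst-case rate on ill-conditioned quadratics only by a constant factor. We determined the logarithm of that factor up to $\tau^{o(1)}$ as $\tau\to0$. The lower bounds restrict every guarantee that relies on the criterion alone. They do not assert that a particular inner solver produces the errors constructed here. The rule in Theorem~\ref{thm:sharp} serves to prove sharpness and is not meant for computation. For iPila we have bounded the time to halve the gap, and we do not know whether an asymptotic bound like Corollary~\ref{cor:rates}(i) holds for all its parameter rules.

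\appendix
\section{Appendix: proofs of Theorems~\ref{thm:sharp} and~\ref{thm:ipila}}

\subsection{A stepsize rule attaining the speed-up}\label{app:sharp}

\begin{proposition}\label{prop:rule}
There is an absolute constant $\chi_0>0$ with the following property. Let $0<\chi\le\chi_0$ and $\kappa\ge2^{1/\chi^2}$, and let $A$ be symmetric with spectrum in $[1/\kappa,1]$. There is a rule choosing $\alpha_k\in[1,\kappa]$ from $A$ and $x_0,\dots,x_k$ such that every sequence with $\|x_{k+1}-(I-\alpha_kA)x_k\|\le\chi\alpha_k\|Ax_k\|$ satisfies
\[
\|x_k\|\le3\kappa^2e^{-S'k/\kappa}\|x_0\|,\qquad S'=\exp\big(\chi^{-2}\log^{-9}(1/\chi)\big).
\]
\end{proposition}

The notation in the proof of this proposition is independent of the previous sections. We may assume that the iterates are nonzero. Set
\[
\theta=\log^{-2}(1/\chi),\qquad N=\lfloor\theta^4\chi^{-2}\rfloor-1,\qquad D=64\log(1/\theta),\qquad R=1+\log_2N.
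\]
Take $\chi_0$ so small that $N\ge2$, $D\ge96$ and $RD\theta\le1/112$. Note that $2^N\le\kappa$.

For $0\le j<N$ let $P_j$ be the spectral projector of $A$ for the interval $(2^{-j-1},2^{-j}]$, and let $P_N$ be the one for $(0,2^{-N}]$. At a point $x$ put $\xi_j=\|P_jx\|$ for $j<N$ and $\xi_N=2^N\|AP_Nx\|$. For an interval $J$ of indices and $0\le c\le N$, define
\[
V_J=\sum_{j\in J}\xi_j,\qquad\Gamma_J=\sum_{j\in J}2^{-j}\xi_j,\qquad\Gamma=\Gamma_{[0,N]},\qquad U_c=2^{-c}V_{[0,c)}+\Gamma_{[c,N]}.
\]
Then
\begin{equation}\label{eq:norms}
\|Ax\|\le\Gamma\le\Gamma_{[0,c)}+U_c,\qquad\|x\|/\kappa\le U_N\le U_c\le\Gamma\le2\|x\|.
\end{equation}
A step of \emph{level} $i\in\{0,\dots,N\}$ has $\alpha=2^i$. It is \emph{safe} if $\Gamma_{[0,i)}\le\theta\Gamma$. The rule takes only safe steps. The \emph{duration} of a string of steps is the sum of their stepsizes, and $\Delta$ denotes the increment over one step.

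Let $e_j$ be the norm of the $P_j$ component of the error. The Cauchy--Schwarz inequality gives $\sum_je_j\le\chi\sqrt{N+1}\,\alpha\Gamma\le\theta^2\alpha\Gamma$. For a step of level $i$ we have $\Delta\xi_N\le e_N$ and
\begin{equation}\label{eq:bands}
\Delta\xi_j\le\alpha2^{-j}\xi_j+e_j\quad(j<i),\qquad\Delta\xi_j\le-\tfrac12\alpha2^{-j}\xi_j+e_j\quad(i\le j<N).
\end{equation}
For a safe step, both $\Delta V_{[0,c)}$ and $2^c\Delta U_c$ are thus at most $\alpha(2\theta\Gamma-\frac12\Gamma_{[0,c)})$. Consequently
\begin{equation}\label{eq:basic}
\max\{\Delta V_{[0,c)},\,2^c\Delta U_c\}\le\alpha\big(2\theta\Gamma_{[c,N]}-\tfrac14\Gamma_{[0,c)}\big),\qquad\Delta U_c\le2\theta\alpha2^{-c}U_c.
\end{equation}

\paragraph{The rule.} We define an \emph{attempt of order $l$} recursively. Put $c_0=l$ and $c_r=\max\{l-2^r,0\}$ for $r\ge1$, stopping at the first zero term. The attempt runs one \emph{phase} for each pair $(b,c)=(c_r,c_{r-1})$, in the order $r=1,2,\dots$. There are at most $R$ phases, and none if $l=0$.

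A phase records the current value $\bar U=U_c$ and then runs attempts of order $b$ one after another. It ends, abandoning any unfinished attempts inside it, as soon as
\begin{equation}\label{eq:stop}
H:=\Gamma_{[b,c)}+\theta\Gamma_{[0,c)}\le96\,\theta^2\bar U.
\end{equation}
This is tested at the start of the phase and after every step. After its last phase, the attempt takes a step of level $l$ if that step is safe, and \emph{fails} otherwise. The rule runs attempts of order $N$ forever.

\begin{lemma}\label{lem:phase}
A phase $(b,c)$ has duration at most $D2^c$. Over a failed attempt of order $l$, the quantity $\log U_l$ decreases by at least $1$.
\end{lemma}

\begin{proof}
All steps of the phase are safe and have level at most $b$. As long as the elapsed duration is at most $D2^c$, \eqref{eq:basic} gives $U_c\le e^{2\theta D}\bar U\le2\bar U$. Put
\[
W=V_{[b,c)}+\theta V_{[0,c)}+96\,\theta^22^c\bar U.
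\]
When a step is taken, \eqref{eq:stop} fails, so $2^{-c}W\le2H$. By \eqref{eq:norms}--\eqref{eq:basic},
\[
\Delta W\le\alpha\big(-H/8+6\theta^2\bar U\big)\le-\alpha H/16\le-\alpha2^{-c}W/32.
\]
Initially $W\le3\cdot2^c\bar U$, and always $W\ge96\,\theta^22^c\bar U$. After the step, the duration is therefore still at most $32\cdot2^c\log(1/\theta^2)=D2^c$. The first claim follows by induction.

Summing \eqref{eq:basic} for $V_{[0,c)}$ over the phase gives $\sum\alpha\Gamma_{[0,c)}\le(4+16\theta D)2^c\bar U$. Hence $\sum\alpha\Gamma\le5D2^c\bar U$. If the phase belongs to an attempt of order $l$, then \eqref{eq:bands} shows that $\Gamma_{[c,l)}$ grows by at most $5D\theta^2\bar U$ during it. At the end of a completed phase, \eqref{eq:stop} yields
\[
\Gamma_{[b,c)}\le D\theta^2\bar U,\qquad U_b\le\Gamma\le(96\,\theta+e^{2\theta D})\bar U\le e^{3\theta D}\bar U.
\]
Let $U^0$ be the value of $U_l$ at the start of the attempt. By the second inequality, all its phases record $\bar U\le e^{3RD\theta}U^0\le2U^0$. After the last phase we thus have $\Gamma_{[0,l)}\le12RD\theta^2U^0$. If the final step is not safe, then $U_l\le\Gamma<12RD\theta U^0\le U^0/e$.
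\end{proof}

In particular, every completed attempt contains a step, so the rule is well defined. The next lemma shows that progress is proportional to duration.

\begin{lemma}\label{lem:energy}
Let $\mathcal E=\frac12\langle P_Nx,AP_Nx\rangle+2^NU_N^2$. Then $\kappa^{-2}\|x\|^2\le\mathcal E\le2\kappa U_N^2\le8\kappa\|x\|^2$, and every safe step satisfies $\Delta\mathcal E\le-\alpha\mathcal E/(32\kappa)$.
\end{lemma}

\begin{proof}
Write $U=U_N$, $\gamma=\|AP_Nx\|\le U$ and $\Gamma'=\Gamma_{[0,N)}=\Gamma-\gamma$. The bounds on $\mathcal E$ follow from \eqref{eq:norms} and $\langle P_Nx,AP_Nx\rangle\le\kappa\gamma^2$. For a safe step of level $i$ we have $\alpha\Gamma\le2\alpha\Gamma_{[i,N]}\le2^{N+1}U$. The first term of $\mathcal E$ therefore changes by at most
\[
-\tfrac12\alpha\gamma^2+\gamma e_N+2^{-N-1}e_N^2\le-\tfrac12\alpha\gamma^2+\theta\alpha U\Gamma.
\]
By \eqref{eq:basic}, $\Delta U\le u_1-u_2$, where $u_1=2\theta\alpha2^{-N}\gamma$ and $u_2=\alpha2^{-N}\Gamma'/4$ both lie in $[0,U]$. Hence $\Delta(U^2)\le U(3u_1-u_2)$, and
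\[
\Delta\mathcal E\le\alpha\big(-\tfrac12\gamma^2-\tfrac14U\Gamma'+7\theta U\Gamma\big).
\]
Since $U\gamma\le\Gamma\gamma\le\gamma^2+U\Gamma'$, we have $U\Gamma\le\gamma^2+2U\Gamma'$. It follows that $\Delta\mathcal E\le-\alpha U\Gamma/16\le-\alpha U^2/16$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rule}]
Consider the first $k$ steps. Let $\Theta_i$ be the duration of those of level $i$, and put $\Theta=\sum_i\Theta_i$ and $\Lambda=\log(\mathcal E(x_0)/\mathcal E(x_k))$. Lemma~\ref{lem:energy} and \eqref{eq:norms} give
\[
\Theta\le32\kappa\Lambda,\qquad1+\log\frac{U_l(x_0)}{U_l(x_k)}\le E:=\Lambda+6\log\kappa\quad(0\le l\le N).
\]
It remains to show that $k$ is much smaller than $\Theta$. Let $K_l$ be $2^l$ times the number of attempts of order $l$ started so far. We prove two inequalities for $1\le l\le N$.

First, take a step of level below $l$. Among the attempts of order at least $l$ that contain it, take the innermost one, and let $i$ be its order. The step lies in a phase of this attempt with $c_r<l$. This forces $c_{r-1}\le(i+l+1)/2$. By Lemma~\ref{lem:phase}, such phases have total duration at most $3D2^{(i+l)/2}$ per attempt. Hence
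\begin{equation}\label{eq:count1}
\sum_{i<l}\Theta_i\le3D\sum_{i\ge l}2^{-(i-l)/2}K_i.
\end{equation}

Second, an attempt of order $l$ takes its final step, fails, or is unfinished. There are $2^{-l}\Theta_l$ attempts of the first kind. By Lemma~\ref{lem:phase} and \eqref{eq:basic}, the number of failures is at most $E-1+\sum\log(1+2\theta\alpha2^{-l})$, where the sum runs over all $k$ steps. Each phase with $b=l$ leaves at most one attempt of order $l$ unfinished, and such a phase belongs to an attempt of order $l+2^r$ for some $r\ge1$. At most one attempt of order $N$ is unfinished. With $K_i=0$ for $i>N$, we get
\begin{equation}\label{eq:count2}
K_l\le\Theta_l+2^lE+2\theta\sum_{i<l}\Theta_i+\sum_{i\ge l}(i-l+1)2^{l-i}\Theta_i+\sum_{r\ge1}2^{-2^r}K_{l+2^r}.
\end{equation}

Let $q=1+1/(672D)\le1.1$ and
\[
X=\sum_{l=1}^Nq^{-l}K_l,\qquad Y=\sum_{l=1}^Nq^{-l}\sum_{i<l}\Theta_i,\qquad Z=\sum_{i=0}^Nq^{-i}\Theta_i.
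\]
Multiplying \eqref{eq:count1} and \eqref{eq:count2} by $q^{-l}$ and summing gives
\[
Y\le14DX,\qquad X\le6Z+3(2/q)^NE+2\theta Y+X/2.
\]
As $56D\theta\le1/2$, we obtain $Y\le336DZ+168D(2/q)^NE$. On the other hand, $(q-1)Y=Z-q^{-N}\Theta$. Therefore
\[
k=\sum_i2^{-i}\Theta_i\le Z\le q^{-N}(2\Theta+2^NE)\le q^{-N}\kappa(65\Lambda+6\log\kappa).
\]
So $\Lambda\ge q^Nk/(65\kappa)-\log\kappa$. Lemma~\ref{lem:energy} also gives $\|x_k\|^2\le8\kappa^3e^{-\Lambda}\|x_0\|^2$. This proves the estimate with $q^N/130$ in place of $S'$. Finally, $\log q^N\ge N/(1344D)$ and $D=128\log\log(1/\chi)$, so $q^N/130\ge S'$ when $\chi_0$ is small.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
For $\kappa\ge2S$, Corollary~\ref{cor:rates}(i) gives $\Sigma\le-\kappa\log(1-S/\kappa)\le2S$. For the lower estimate, note that $\kappa\ge S\ge2^{1/\chi^2}$. In the heavy-ball class, apply Proposition~\ref{prop:rule} with $\beta_k=0$ and $\lambda_k=1$.

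With memory $m$, replace each step of that proposition by $m+1$ iterations with $\lambda=1$ and
\[
w_{k+i}=-\alpha g_k-(x_{k+i}-x_k),\qquad i=0,\dots,m.
\]
These vectors lie in the required spans. By \eqref{eq:adm}, each iteration multiplies the distance to $x_k-\alpha g_k$ by at most $\nu$. The block is thus a gradient step with relative error at most $\nu^{m+1}=\chi$, and its intermediate points have norm at most $3\kappa\|x_k\|$. Hence $\Sigma\ge S'/(m+1)$. Statements (i) and (ii) follow from $\chi^2=(\tau/(2+\tau))^{\bar m}$ and $\zeta=58^{-\bar m}\chi$.
\end{proof}

\subsection{Analysis of iPila and \iPiano}\label{app:ipila}

\begin{proof}[Proof of Theorem~\ref{thm:ipila}]
(i) Write $x_k=(y_k,t_k)$ and $\Phi_k=\Phi(x_k,s_k)$. We construct an oracle that enforces
\begin{equation}\label{eq:diss}
\Phi_k-\Phi_{k+1}\ge\frac{\sigma\tau}{64}(t_{k+1}-t_k)^2.
\end{equation}
Let $w=-\alpha_k\nabla f(x_k)+\beta_k(x_k-s_k)$, and choose $e=\pm(1,0)$ with $\langle e,w\rangle\ge0$. Put $c=2/(2+\tau)$, $\bar r=\sqrt{\tau/2}$ and
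\[
d(r)=c\,(w+r\|w\|e),\qquad\bar r/2\le r\le\bar r.
\]
These vectors are admissible, since $\|d(r)-w\|^2\le((1-c)^2+c^2\bar r^2)\|w\|^2=\nu^2\|w\|^2$. Their components satisfy $(d^y)^2\ge r^2(d^t)^2\ge\tau(d^t)^2/8$. From $2cr\le c(1+r^2)\le1$ we also get
\begin{equation}\label{eq:32}
\|d(r)\|^2\le\tfrac32c\|w\|^2+cr\|w\|\langle e,w\rangle\le\tfrac32\langle w,d(r)\rangle.
\end{equation}
Let $\Psi(r)=\Phi(x_k+d(r),x_k)$. If $\Psi(r)>\Phi_k$ for some $r\in\{\bar r/2,\bar r\}$, the oracle returns $d=d(r)$ for such an $r$. Otherwise it returns $d=d(3\bar r/4)$.

Suppose that the next pair is $(x_k+d,x_k)$. Its merit is at most $\Phi_k$, so the second alternative occurred. As $\Psi$ is quadratic with $\Psi''\ge c^2\|w\|^2\ge(d^t)^2$,
\[
\Phi_{k+1}=\Psi(3\bar r/4)\le\Phi_k-\tfrac12(\bar r/4)^2(d^t)^2=\Phi_k-\frac\tau{64}(d^t)^2.
\]
Suppose instead that the next pair is the line-search point. The derivative of $\Phi$ along $(d,d^s)$ is $\Phi'=-\langle w,d\rangle/\alpha_k-\gamma_k\|x_k-s_k\|^2$, and \eqref{eq:32} gives $\Delta_k\le\Phi'/4$. Expanding the quadratic $\Phi$ yields $0\ge\Phi_{k+1}-\Phi_k\ge\lambda\Phi'+\frac12(\lambda d^y)^2$. By \eqref{eq:armijo},
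\[
\Phi_k-\Phi_{k+1}\ge-\frac\sigma4\lambda\Phi'\ge\frac\sigma8(\lambda d^y)^2\ge\frac{\sigma\tau}{64}(\lambda d^t)^2.
\]
This proves \eqref{eq:diss} for iPila.

For \iPiano{}, take $s_k=x_{k-1}$ and its merit function $\Phi(x,s)=f(x)+\delta\|x-s\|^2$, where $\delta>0$ is a constant of the algorithm. By \cite[Appendix A.2]{BOPR}, every admissible point $\tilde y$ that passes its backtracking test satisfies $\Phi(\tilde y,x_k)\le\Phi(x_k,x_{k-1})$. Use the same oracle at every trial. The accepted point then comes from the second alternative, and the first computation gives \eqref{eq:diss} with $\sigma=1$.

Summing \eqref{eq:diss} and applying the Cauchy--Schwarz inequality, we find for $k\geq 1$
\[
\frac{\sigma\tau}{64k}(1-t_k)^2\le\Phi_0-\Phi_k\le\frac{1-t_k^2}{2\kappa}\le\frac{1-t_k}\kappa.
\]
Hence $1-t_k\le64k/(\sigma\tau\kappa)$, and the claim follows from $f(x_k)/f(x_0)\ge t_k^2\ge2t_k-1$.

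(ii) With these parameters $s_k+d^s=x_k+d$. The Descent Lemma gives
\[
\Phi(x_k+d,s_k+d^s)\le\Phi_k+h(x_k+d;x_k,s_k)-\tfrac12\|x_k-s_k\|^2\le\Phi_k+\sigma\Delta_k.
\]
So $\lambda=1$ is accepted and $\Phi_{k+1}\le\Phi_k+\sigma\Delta_k$. By admissibility and strong convexity,
\[
\Delta_k\le-\frac{\|\nabla f(x_k)\|^2}{2+\tau}-\|x_k-s_k\|^2\le-\frac2{(2+\tau)\kappa}(\Phi_k-\min f).
\]
Since $f(x_k)\le\Phi_k$ and $\Phi_0=f(x_0)$, the proof is complete.
\end{proof}

\end{document}
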